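# Short Proofs of the Minimax Rates for Uniformly Fair Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bandit policy is uniformly fair if, with high probability, it never favors one arm over an equally good or better arm, at any context or round. Zhang and Wang (2026) showed that fair policies have minimax regret $\Theta(\log^2T+C)$ for linear rewards under a corruption budget $C$, and obtained nearly matching bounds for Hölder-smooth rewards. We give a shorter, self-contained proof of these rates under the same assumptions. All the lower bounds follow from one two-point comparison, which needs no prior or posterior. All the upper bounds follow from one elimination algorithm and one least-squares estimate, with the linear model appearing as the case of a single cell.

## 1 Introduction

A platform that learns which seller or creator to display also decides who receives exposure. Merit-based fairness (Joseph et al., 2016) allows it to favor one participant over another only when the first has the higher expected reward. Zhang and Wang (2026) impose this rule at all contexts and rounds simultaneously, while an adversary corrupts the observed rewards. Their main result is the set of regret rates in Table 1. In particular, fairness raises the minimax regret for linear rewards from $\log T$ to $\log^2T$.

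Their proofs involve four algorithms and four lower-bound constructions. The $\log^2T$ lower bound tracks a truncated Gaussian posterior under adaptive sampling. The smooth upper bounds track the geometry of the random regions in which each arm is sampled. This suggests two questions: *Can the price of fairness be read off from two instances? And can the upper bounds be proved without studying the random sampling regions?*

Both can be done. For the first, let arm 1 pay $x$ and arm 2 pay $0$, with $x$ uniform on $[-1,1]$. After $t$ rounds, the learner cannot exclude at confidence $1-1/T$ that arm 2 pays $\vartheta\asymp\sqrt{\log T/t}$. It therefore cannot favor arm 1 on $[0,\vartheta]$. This costs order $\vartheta^2$ in round $t$, and these costs sum to order $\log^2T$. For the second, an arm is never eliminated where it is nearly optimal. That region is deterministic, and the samples falling in it already make the regression well conditioned.

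### 1.1 Main Contributions

**Table 1.** *The rates of Zhang and Wang (2026) for fair policies. The uncorrupted rates are the case $C=0$.*

| Rewards | Upper bound (Theorem 1) | Lower bound (Theorems 2, 3) |
|---|---|---|
| Linear | $O(\log^2T+C)$ | $\Omega(\log^2T+C)$ |
| Smooth, $\alpha\beta\le d$ | $\widetilde O(\psi_T+\chi_{C,T})$ | $\Omega(\psi_T+\chi_{C,T})$ |
| Smooth, $\alpha\beta>d$ | $\widetilde O(\psi_T+C)$ | $\Omega(C)$ |

Here $\alpha$ is the margin exponent, $\beta$ the smoothness, $d$ the dimension, and
$$
\psi_T=T^{\frac{\beta+d-\alpha\beta}{2\beta+d}},\qquad
\chi_{C,T}=\begin{cases}C^{\frac{\beta(1+\alpha)}{\beta+d}}\,T^{\frac{d-\alpha\beta}{\beta+d}},&\alpha\beta<d,\\ C,&\alpha\beta\ge d.\end{cases}
$$

#### 1.1.1 One Comparison for All Lower Bounds.

Lemma 3 bounds the regret of a single round by comparing the true instance with one alternative. In the $\log^2T$ bound, it replaces the prior, the posterior resampling identity, the posterior tail and moment estimates, and two martingale inequalities. The same lemma gives every other lower bound in Table 1.

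#### 1.1.2 One Estimate for All Upper Bounds.

Lemma 2 handles noise, approximation error and corruption in the same normal equation. The linear case then needs no pair of estimators and no martingale or matrix concentration. The smooth case needs no fine auxiliary grid, random bandwidths, regularity of random supports, or imported local-polynomial theorem. We obtain fairness level $1-1/T$ in both models, and the factor hidden in $\widetilde O$ is at most $\log T$.

### 1.2 Related Work

**Fairness in Bandits.** The problem and the rates are due to Zhang and Wang (2026), and we know of no other proof of them. We keep their plan of epoch-wise elimination and their use of boundary growth to place an active context near the arm's optimal region. The chaining rule comes from Joseph et al. (2016). So does the Bayesian lower-bound method that we avoid, which was developed further by Joseph et al. (2018). Xue et al. (2026) study a different constraint, which compares contexts rather than arms.

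**Linear and Smooth Contextual Bandits.** Goldenshluger and Zeevi (2013) and Hu et al. (2022) established the unconstrained rates. Bounding a Gram matrix through the samples from a fixed region of optimality is standard for linear rewards (Goldenshluger and Zeevi, 2013; Bastani and Bayati, 2020). Zhang and Wang also use it in that case, and we apply it cell by cell. Elimination over refining partitions appears in Perchet and Rigollet (2013). The compactness bound for polynomials and the bump constructions go back to Audibert and Tsybakov (2007).

**Lower Bounds and Corruption.** Our change of measure is the classical one of Lai and Robbins (1985), in the form used by Kaufmann et al. (2016) and Garivier et al. (2019). Attacks that disguise one instance as another are also standard (Lykouris et al., 2018). Deleting one bump to create a tie, and hiding the deletion by a truncated attack, is an idea of Zhang and Wang. They couple all the resulting instances at once, whereas we compare two at a time.

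### 1.3 Notation and Organization

We write $\ell=\log T$, and $\mathcal B(x,w)$ for the closed Euclidean ball of radius $w$. A *model constant* depends only on $K$, $d$, $\sigma$ and the constants in the assumptions below, and never on $T$ or $C$. The symbols $\lesssim$, $O$ and $\Omega$ hide model constants. Section 2 gives the setting, Section 3 the upper bounds, and Section 4 the lower bounds. Section 5 concludes. All proofs are in the supplement.

## 2 Preliminaries

There are $K\ge2$ arms with unknown mean rewards $f_k:\mathcal X\to\mathbb R$. The contexts $x_1,\dots,x_T$ are i.i.d. copies of a variable $X$ with law $P_X$ and support $\mathcal X$. In round $t$ the policy draws an arm $\pi_t$ from a distribution $p_t(\cdot\mid x_t)$, where the kernel $p_t$ is determined by the observed history. It then observes
$$y_t=f_{\pi_t}(x_t)+\varepsilon_{\pi_t,t}+c_t .$$
The noises are independent, centered, $\sigma$-sub-Gaussian, and independent of the contexts. An *attack* chooses $c_t$ knowing the instance, the past, $x_t$ and $\pi_t$, subject to $\sum_t|c_t|\le C$ on every path. The budget $C\in[0,T]$ is known, and $T\ge3$.

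Put $\Delta_k=\max_jf_j-f_k$ and $\mathcal R_k=\{x\in\mathcal X:\Delta_k(x)=0\}$. The regret is $R_T=\mathbb E\sum_{t\le T}\Delta_{\pi_t}(x_t)$.

**Definition 1.** A policy is *$(1-\delta)$-fair* if, for every instance in the class and every attack, the following holds with probability at least $1-\delta$. For all $t\le T$, $x\in\mathcal X$ and arms $i,j$,
$$p_t(i\mid x)>p_t(j\mid x)\ \Longrightarrow\ f_i(x)>f_j(x).$$

The assumptions are those of Zhang and Wang (2026). The *linear class* satisfies Assumptions 1 and 2, and the *smooth class* satisfies Assumptions 1 and 3.

**Assumption 1 (Margin Condition).** For all $i\ne j$ and $u>0$, we have $\mathbb P(0<|f_i(X)-f_j(X)|\le u)\le C_0u^\alpha$. Here $0<\alpha\le1$, and $\alpha=1$ in the linear class.

**Assumption 2 (Linear Rewards).** The law $P_X$ has a density, and $\mathcal X\subseteq[-r,r]^{d-1}$ with $r\ge1$. With $z=(1,x^{\mathrm T})^{\mathrm T}$, we have $f_k(x)=z^{\mathrm T}\theta_k$ and $\|\theta_k\|_2\le b$. There are $h_0,\tilde p,\lambda^*>0$ such that each set $Q_k=\{f_k>\max_{j\ne k}f_j+h_0\}$ satisfies $P_X(Q_k)\ge\tilde p$ and $\mathbb E[zz^{\mathrm T}\mid X\in Q_k]\succeq\lambda^*I$.

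Set $\rho=0$ in the linear class, and $\rho=T^{-\beta/(2\beta+d)}+(C/T)^{\beta/(\beta+d)}$ in the smooth class.

**Assumption 3 (Smooth Rewards).** There are exponents $1<\beta'\le\beta$ and positive constants for which the following hold.

- (a) The set $\mathcal X\subseteq[0,1]^d$ is compact, and $P_X$ has a density in $[p_{\min},p_{\max}]$ on it.
- (b) Each $f_k$ takes values in $[0,1]$, is $L_1$-Lipschitz, and has continuous derivatives of all orders less than $\beta$. For $x,x'\in\mathcal X$, the corresponding Taylor polynomial at $x$ approximates $f_k(x')$ within $L\|x'-x\|^\beta$.
- (c) Each $\mathcal R_k$ is nonempty and regular. A set $S$ is *regular* if $\operatorname{Leb}(S\cap\mathcal B(x,w))\ge c_0\operatorname{Leb}(\mathcal B(x,w))$ for all $x\in S$ and $w\le r_0$.
- (d) For each $k$, either $\sup\Delta_k\le\rho$, or $\operatorname{dist}(x,\mathcal R_k)\le\tilde c\,\Delta_k(x)^{\beta'/\beta}$ for all $x\in\mathcal X$ with $\operatorname{dist}(x,\mathcal R_k)\le\mathfrak r$.

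For a smooth instance define
$$\gamma=\inf\{\Delta_k(x):\ \sup\Delta_k>\rho,\ \operatorname{dist}(x,\mathcal R_k)\ge\mathfrak r\},\qquad\inf\varnothing=\infty.$$
By continuity and compactness, $\gamma$ is bounded below by a positive number independent of $T$ and $C$. As in the original proof, it affects only how large $T$ must be.

All our bounds are expressed through one scale. Let $\nu=0$ in the linear class and $\nu=d/\beta$ in the smooth class, and put
$$\tau_n=\max\big\{(\ell/n)^{1/(2+\nu)},\ (C/n)^{1/(1+\nu)}\big\}.$$
Thus $\tau_n$ is the least $s>0$ such that
$$ns^{2+\nu}\ge\ell\quad\text{and}\quad ns^{1+\nu}\ge C.\tag{1}$$
The sequence is decreasing, and it satisfies $\tau_n\le2\tau_{2n}$ and $\rho/2\le\tau_T\le1$.

## 3 A Robust Fair Algorithm for Linear and Smooth Rewards

### 3.1 Fair Elimination Algorithm

At each *resolution* $s\in(0,1]$ we partition $\mathcal X$ into *cells*. Each cell has a *window* $W$ containing it and a feature map $\phi:W\to[-1,1]^m$ whose first coordinate is $1$.

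- **Linear class.** There is one cell, with $W=\mathcal X$ and $\phi(x)=(1,x^{\mathrm T}/r)^{\mathrm T}$.
- **Smooth class.** Put $h=s^{1/\beta}$ and split $[0,1]^d$ into $\lceil\sqrt d/h\rceil^d$ equal cubes, each of diameter at most $h$. The cells are their nonempty intersections with $\mathcal X$. For a cube with center $v$, let $W=\mathcal X\cap\mathcal B(v,3h)$, and let $\phi(x)$ list the monomials of degree less than $\beta$ in $(x-v)/(3h)$.

> **Algorithm 1** (parameters $a\ge1$ and $\kappa$).
>
> Put $n_q=2^{q-1}\lceil a(\ell+C)\rceil$, $s_q=\tau_{n_q}$ and $A_1(x)=\{1,\dots,K\}$. Run epochs $q=1,2,\dots$ as follows, stopping after round $T$.
>
> 1. For $n_q$ rounds, draw $\pi_t$ uniformly from $A_q(x_t)$.
> 2. For each arm $k$ and each cell at resolution $s_q$, regress $y_t$ on $\phi(x_t)$ over the rounds of this epoch with $\pi_t=k$ and $x_t\in W$. The least-squares fit (of minimum norm, if not unique) defines $\hat f_k$ on the cell.
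> 3. For each $x$, list $A_q(x)$ in decreasing order of $\hat f_k(x)$. Cut the list at the first drop exceeding $3\kappa s_q$ between consecutive values. Let $A_{q+1}(x)$ be the part before the cut, or the whole list if there is no cut.

The set $A_q(x)$ need only be computed when $x$ arrives, using the stored fits.

### 3.2 Technical Guarantee of Estimability

Let $\Gamma_k=\{x\in\mathcal X:\Delta_k(x)\le\rho\}$. The first lemma is deterministic and contains all the geometry. It says that $\Gamma_k$ provides a good design in every cell where arm $k$ is competitive.

**Lemma 1.** *There are model constants $M\ge1\ge\lambda>0$ with the following properties.*

*(i) At resolution $s$ there are at most $Ms^{-\nu}$ cells, and each has $P_X(W)\le Ms^\nu$. For each cell and arm $k$, some $\theta$ satisfies $|f_k-\phi^{\mathrm T}\theta|\le Ms$ on $W$.*

*(ii) For every $\Lambda>0$ there is $\bar s>0$ such that, at resolutions $s\le\bar s$,*
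$$\mathbb E\big[\phi(X)\phi(X)^{\mathrm T}\,\mathbb I\{X\in W\cap\Gamma\}\big]\succeq\lambda s^\nu I\tag{2}$$
*holds with $\Gamma=\mathcal X$ in every cell, and with $\Gamma=\Gamma_k$ in every cell containing a point $x$ with $\Delta_k(x)\le\Lambda s$. The number $\bar s$ depends only on $\Lambda$, model constants and, in the smooth class, $\gamma$.*

The second lemma contains all the concentration.

**Lemma 2.** *There are model constants $\kappa\ge2$ and $s_*\in(0,1]$ with the following property. Consider an epoch of $n$ rounds with $s=\tau_n\le s_*$, and a cell at resolution $s$ satisfying (2) for a set $\Gamma$. Suppose that arms are drawn from a kernel fixed before the epoch, which gives arm $k$ probability at least $1/K$ throughout $\Gamma$. Then, under any attack, $|\hat f_k-f_k|\le\kappa s$ on the whole cell with conditional probability at least $1-1/(KMT^3)$.*

### 3.3 Fairness Guarantee and Regret Analysis

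**Theorem 1 (Upper Bounds).** *Take $\kappa$ from Lemma 2. There is $a_0$, depending only on model constants and, in the smooth class, on $\gamma$, such that Algorithm 1 is $(1-1/T)$-fair for all $a\ge a_0$. Under every attack,*
$$R_T\lesssim a(\ell+C)+\sum_{n_1<t\le T}\tau_t^{1+\alpha}.\tag{3}$$
*In particular:*

*(i) In the linear class, $a=a_0$ gives $R_T=O(\log^2T+C)$.*

*(ii) In the smooth class, $a=\log T$ gives $R_T=O\big((\psi_T+\chi_{C,T})\log T\big)$ for all $T\ge e^{a_0}$.*

The policy in (ii) does not need to know $\gamma$, $\beta'$, $\tilde c$, $\mathfrak r$ or $\alpha$.

## 4 Price of Fairness and Optimality Analysis

As in Zhang and Wang (2026), the hard instances have two arms, and the constants of each class are taken to accommodate them. In this section the noise is $\mathcal N(0,\sigma^2)$, $T\ge256$, and $\delta\le T^{-1/2}$. For large $T$ this covers both $\delta=\Theta(1/T)$ and $\delta=\widetilde O(1/T)$. Put $c_*=\min\{\sigma/2,1/4\}$.

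**Lemma 3.** *Fix $t\le T$ and $0<s\le\tau_t$. Let $f$ and $g$ be two-armed instances in the class with the same context law. Suppose that $|f_k-g_k|\le c_*s\,\mathbb I_B$ on $\mathcal X$ for $k=1,2$, where $P_X(B)\le s^\nu$. Let $Z\subseteq\mathcal X$ be a measurable set on which $f_1\ge f_2$ and $g_1\le g_2$. Then every $(1-\delta)$-fair policy, run on $f$ with no attack, satisfies*
$$\mathbb E\big[\Delta_{\pi_t}(x_t)\,\mathbb I_Z(x_t)\big]\ge\frac14\int_Z(f_1-f_2)\,dP_X.$$

**Theorem 2 (Lower Bound for Linear Rewards).** *Let $d\ge2$, let $X$ be uniform on $[-1,1]^{d-1}$, and let $f_1(x)=x^{(1)}$ (the first coordinate) and $f_2=0$. Every policy that is $(1-\delta)$-fair on the linear class has $R_T=\Omega(\log^2T+C)$ on this instance.*

**Theorem 3 (Lower Bound for Smooth Rewards).** *Fix $\alpha,\beta,d,L,L_1,\sigma$. For suitable values of the other constants, independent of $T$ and $C$, the smooth class contains an instance on which every $(1-\delta)$-fair policy has*
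$$R_T=\begin{cases}\Omega(\psi_T+\chi_{C,T}),&\alpha\beta\le d,\\ \Omega(C),&\alpha\beta>d\text{ and }C\ge1.\end{cases}$$

In both theorems the hard instance does not depend on the policy, and it is never attacked. The policy pays the corruption term because it must remain fair on other instances that could have been attacked.

## 5 Conclusions and Discussion

Theorems 1–3 prove every entry of Table 1. The two directions meet at (1). When both inequalities hold, least squares attains accuracy of order $s$. When either fails, a fair policy cannot act on a gap of order $s$.

Our upper bounds are attained by Algorithm 1. We do not analyze the particular algorithms of Zhang and Wang or the attacks they construct against them. Nor do we reprove the earlier benchmarks for policies without a fairness constraint. The full smooth rate for $\alpha\beta>d$ and the case of an unknown budget remain open here, as in their paper.

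## References

Audibert, J.-Y. and Tsybakov, A. B. (2007). Fast learning rates for plug-in classifiers. *Annals of Statistics*, 35(2).

Bastani, H. and Bayati, M. (2020). Online decision making with high-dimensional covariates. *Operations Research*, 68(1).

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Garivier, A., Ménard, P., and Stoltz, G. (2019). Explore first, exploit next: The true shape of regret in bandit problems. *Mathematics of Operations Research*, 44(2).

Goldenshluger, A. and Zeevi, A. (2013). A linear response bandit problem. *Stochastic Systems*, 3(1).

Hu, Y., Kallus, N., and Mao, X. (2022). Smooth contextual bandits: Bridging the parametric and nondifferentiable regret regimes. *Operations Research*, 70(6).

Joseph, M., Kearns, M., Morgenstern, J., Neel, S., and Roth, A. (2018). Meritocratic fairness for infinite and contextual bandits. *AIES*. See also arXiv:1610.09559.

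Joseph, M., Kearns, M., Morgenstern, J., and Roth, A. (2016). Fairness in learning: Classic and contextual bandits. *NeurIPS*.

Kaufmann, E., Cappé, O., and Garivier, A. (2016). On the complexity of best-arm identification in multi-armed bandit models. *Journal of Machine Learning Research*, 17.

Lai, T. L. and Robbins, H. (1985). Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6(1).

Lykouris, T., Mirrokni, V., and Paes Leme, R. (2018). Stochastic bandits robust to adversarial corruptions. *STOC*.

Perchet, V. and Rigollet, P. (2013). The multi-armed bandit problem with covariates. *Annals of Statistics*, 41(2).

Xue, G., Wang, F., Jiang, F., Zhao, Z., and Yu, Y. (2026). Optimal learning in fairness-aware contextual bandits. arXiv:2611.00979.

Zhang, Q. and Wang, W. (2026). Attack-resistant uniform fairness for linear and smooth contextual bandits. arXiv:2602.04125.

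## Supplemental Material

## A Technical Proofs

Besides the sub-Gaussian tail bound and the chain rule for relative entropy, we use two standard facts.

- **Bernstein's inequality** (Boucheron et al., 2013, Chapter 2). Let $S$ be a sum of independent centered variables, each at most $2$ in absolute value, with $\operatorname{Var}S\le V$. Then $\mathbb P(|S|\ge u)\le2\exp\{-u^2/(2V+4u/3)\}$.
- **Data processing** (see Garivier et al., 2019). For probability measures $P,Q$ and any event $E$,
$$P(E)\log\frac1{Q(E)}\le\mathrm{KL}(P\,\|\,Q)+\log2.\tag{4}$$

### A.1 Proofs in Section 3

#### A.1.1 Proof of Lemma 1

In the linear class, (i) is immediate. Since $Q_k\subseteq\Gamma_k\subseteq\mathcal X$, (2) holds with $\lambda=\min\{1,\tilde p\lambda^*/r^2\}$.

In the smooth class, $h^d=s^\nu$ and $h^\beta=s$. There are at most $(2\sqrt d/h)^d$ cells, and $P_X(W)\le p_{\max}(6h)^d$. The Taylor polynomial of $f_k$ at any point of $W$ has the form $\phi^{\mathrm T}\theta$, and its error on $W$ is at most $L(6h)^\beta$. This proves (i).

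For (ii), we first find a regular set $S\subseteq\Gamma$ and a point $u\in S$ within distance $h$ of a point of the cell.

If $\Gamma=\mathcal X$, take $S=\mathcal X$, which is regular as the union of the $\mathcal R_k$, and take any $u$ in the cell. Otherwise $\Gamma=\Gamma_k$ with $\sup\Delta_k>\rho$, and we take $S=\mathcal R_k$. Let $x$ be a point of the cell with $\Delta_k(x)\le\Lambda s$. Once $\Lambda s<\gamma$, we have $\operatorname{dist}(x,\mathcal R_k)<\mathfrak r$. Assumption 3(d) and $\beta'>1$ then give, for small $s$,
$$\operatorname{dist}(x,\mathcal R_k)\le\tilde c(\Lambda s)^{\beta'/\beta}\le s^{1/\beta}=h.$$
Let $u$ be a point of $\mathcal R_k$ nearest to $x$.

In both cases $S\cap\mathcal B(u,h)\subseteq W\cap\Gamma$. When $h\le r_0$, the image of this set under $x\mapsto(x-v)/(3h)$ is a subset $S'$ of the unit ball with measure at least $\omega:=c_0\operatorname{Leb}(\mathcal B(0,1/3))$.

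There is $\zeta>0$ such that every polynomial $P$ of degree less than $\beta$ with unit coefficient vector satisfies
$$\operatorname{Leb}\big(\mathcal B(0,1)\cap\{|P|\le\zeta\}\big)\le\omega/2.$$
Otherwise, counterexamples with $\zeta\to0$ would have a subsequence converging uniformly on the ball to a nonzero polynomial $P_\infty$. Every set $\{|P_\infty|\le\zeta\}$, and hence the zero set of $P_\infty$, would then have measure at least $\omega/2$ in the ball. This is impossible.

At any unit vector, the quadratic form in (2) is therefore at least
$$p_{\min}(3h)^d\int_{S'}P^2\ge\tfrac12\,3^dp_{\min}\,\zeta^2\omega\,s^\nu.\qquad\square$$

#### A.1.2 Proof of Lemma 2

Condition on everything before the epoch. Let $\phi_t=\phi(x_t)$ if $\pi_t=k$ and $x_t\in W$, and let $\phi_t=0$ otherwise. The kernel is fixed, so these vectors are i.i.d. whatever the attack. Put $G=\sum_t\phi_t\phi_t^{\mathrm T}$ and $N=ns^\nu$. In this notation (1) reads
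$$\ell\le Ns^2,\qquad C\le Ns.\tag{5}$$
Set $D=3+\log(4KMm^2)$, $\eta=\lambda/(2Km)$ and $s_*=\eta/\sqrt{4MD}$.

By (2), $\mathbb EG\succeq(\lambda N/K)I$. By Lemma 1(i), each entry of $G$ has variance at most $MN$, and the sample count $G_{11}$ has mean at most $MN$. By Bernstein's inequality and (5), a given entry deviates from its mean by more than $\eta N$ with probability at most $2e^{-\eta^2N/(4M)}\le2T^{-D}$. If no entry does so, then $\|G-\mathbb EG\|_{\mathrm{op}}\le m\eta N$, and
$$G\succeq\frac{\lambda N}{2K}I,\qquad G_{11}\le2MN.$$

Given the contexts and arms of the epoch, each coordinate of $\sum_t\phi_t\varepsilon_{k,t}$ is $\sigma\sqrt{G_{11}}$-sub-Gaussian. It exceeds $\sigma\sqrt{2G_{11}D\ell}$ in absolute value with probability at most $2T^{-D}$. All these exceptional events together have probability at most $4m^2T^{-D}\le1/(KMT^3)$.

Suppose that none occurs, and take $\theta$ from Lemma 1(i). The fitted coefficient $\hat\theta$ satisfies
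$$G(\hat\theta-\theta)=\sum_t\phi_t\big(\varepsilon_{k,t}+[f_k(x_t)-\phi_t^{\mathrm T}\theta]+c_t\big).$$
By (5), each coordinate on the right is at most
$$\sigma\sqrt{4MND\ell}+2M^2Ns+C\le M'Ns,\qquad M':=2\sigma\sqrt{MD}+2M^2+1,$$
in absolute value. Hence $\|\hat\theta-\theta\|_2\le2K\sqrt m\,M's/\lambda$. Since $\|\phi\|_2\le\sqrt m$, the lemma holds with $\kappa=M+2KmM'/\lambda$. $\square$

#### A.1.3 Proof of Theorem 1

Take $\Lambda=6K\kappa$ in Lemma 1. Since $s_q\le s_1\le a^{-1/(2+\nu)}$, we can choose $a_0$ so that $s_q\le\min\{\bar s,s_*\}$ for every $q$.

**Step 1. The invariant.** Let $\mathcal H_q$ be the statement that, for all $x\in\mathcal X$:

- (a) $f_i(x)>f_j(x)+\rho$ whenever $i\in A_q(x)$ and $j\notin A_q(x)$;
- (b) if $q\ge2$, then $\Delta_k(x)\le3K\kappa s_{q-1}$ for all $k\in A_q(x)$.

The statement $\mathcal H_1$ is vacuous. Suppose that $\mathcal H_q$ holds and epoch $q$ is completed, so that $n_q\le T$.

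Active sets are nonempty, so (a) shows that each arm $k$ is active throughout $\Gamma_k$. If $q=1$, it is active throughout $\mathcal X$. If $q\ge2$ and $k\in A_q(x)$, then (b) gives $\Delta_k(x)\le\Lambda s_q$. By Lemma 1(ii), Lemma 2 therefore applies to arm $k$ in every cell in which it is active somewhere.

There are at most $KMs_q^{-\nu}\le KMT$ such pairs of an arm and a cell, by (1). So, with conditional probability at least $1-T^{-2}$,
$$|\hat f_k(x)-f_k(x)|\le\kappa s_q\qquad\text{for all }x\in\mathcal X,\ k\in A_q(x).$$

This implies $\mathcal H_{q+1}$. Indeed, if $i$ is kept and $j$ is newly removed at $x$, then
$$f_i(x)-f_j(x)>3\kappa s_q-2\kappa s_q\ge2\tau_T\ge\rho.$$
Arms removed earlier are covered by $\mathcal H_q$, so (a) follows. A kept arm has an estimate within $3(K-1)\kappa s_q$ of the largest one in $A_q(x)$, and $A_q(x)$ contains an optimal arm. Its gap is thus at most $3(K-1)\kappa s_q+2\kappa s_q$, which gives (b).

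**Step 2. Fairness.** There are at most $T$ epochs, so all the $\mathcal H_q$ hold with probability at least $1-1/T$. The policy favors $i$ over $j$ at $x$ only when $i$ is active there and $j$ is not. Fairness follows from (a).

**Step 3. Regret.** Gaps are bounded by a model constant, so the first epoch and the failure event cost $O(n_1)$ in total. A round $t$ of epoch $q\ge2$ has $t\le4n_{q-1}$, and hence $s_{q-1}\le4\tau_t$. On $\mathcal H_q$, its regret is at most $u=12K\kappa\tau_t$, and is zero unless $0<|f_i(x_t)-f_j(x_t)|\le u$ for some pair of arms. By Assumption 1, the expected cost is at most $K^2C_0u^{1+\alpha}$. This proves (3).

In the linear class, the sum in (3) is at most
$$\sum_{n_1<t\le T}\Big(\frac\ell t+\frac{C^2}{t^2}\Big)\le\ell^2+\frac{C^2}{n_1}\le\ell^2+C,$$
which gives (i). In the smooth class, it is at most
$$\int_0^T(\ell/t)^{\frac{1+\alpha}{2+\nu}}\,dt+\int_{\max\{1,C\}}^T(C/t)^{\frac{1+\alpha}{1+\nu}}\,dt.$$
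The first exponent is below $1$, so the first integral is $O(\ell\psi_T)$. The second is $O(\chi_{C,T})$ if $\alpha\ne\nu$, and at most $C\ell$ if $\alpha=\nu$. Finally, $\ell\lesssim\psi_T$ and $C\le\chi_{C,T}$, so the term $\ell(\ell+C)$ is also within the bound in (ii). $\square$

### A.2 Proofs in Section 4

#### A.2.1 Proof of Lemma 3

Let $E$ be the event that $p_t(1\mid x)>1/2$ on a subset of $Z$ of positive $P_X$-measure. It is determined by the history before round $t$. On instance $g$ it violates fairness, so it has probability at most $\delta$ there under any attack.

Let $\mathbb P_f$ and $\mathbb P_g$ be the laws of that history with no attack. We claim that $\mathbb P_f(E)\le1/2$. Since $s\le\tau_t$, one of two cases holds.

*Case $ts^{2+\nu}\le\ell$.* The chain rule gives
$$\mathrm{KL}(\mathbb P_f\|\mathbb P_g)\le t\,P_X(B)\frac{(c_*s)^2}{2\sigma^2}\le\frac\ell8.$$
By (4), $\mathbb P_f(E)\,\ell/2\le\ell/8+\log2\le\ell/4$.

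*Case $ts^{1+\nu}\le C$.* Attack $g$ by adding $f_{\pi_u}(x_u)-g_{\pi_u}(x_u)$ in each round $u<t$, stopping for good just before the budget would be exceeded. Run this experiment and the unattacked $f$ with the same contexts, noises and randomization. Their histories agree unless $c_*s\sum_{u<t}\mathbb I_B(x_u)>C$. By Markov's inequality, this has probability at most $c_*\le1/4$. Hence $\mathbb P_f(E)\le\delta+1/4\le1/2$.

Outside $E$, the policy draws arm 2 with probability at least $1/2$ at almost every $x\in Z$. Since $x_t$ is independent of the history, the lemma follows. $\square$

#### A.2.2 Proof of Theorem 2

For $0\le\vartheta\le1/4$, the instance $(x^{(1)},\vartheta)$ lies in the linear class with $r=b=C_0=1$ and $h_0=\tilde p=1/4$. Indeed, $Q_1\supseteq\{x^{(1)}>1/2\}$ and $Q_2\supseteq\{x^{(1)}<-1/2\}$. The integral of $zz^{\mathrm T}$ over either of these two fixed boxes is positive definite, which gives a common $\lambda^*$.

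In round $t$, apply Lemma 3 with
$$s=\min\{1,\tau_t\},\quad\vartheta=c_*s,\quad g=(x^{(1)},\vartheta),\quad B=\mathcal X,\quad Z=\{0\le x^{(1)}\le\vartheta\}.$$
The regret of that round is at least $\frac14\int_0^\vartheta\frac u2\,du=\vartheta^2/16$. Now $s^2\ge\ell/t$ for $t\ge\ell$, and $s=1$ for $t\le C$. Therefore
$$R_T\ge\frac{c_*^2}{16}\max\Big\{\sum_{\ell\le t\le T}\frac\ell t,\ \lfloor C\rfloor\Big\}=\Omega(\log^2T+C).\qquad\square$$

#### A.2.3 Proof of Theorem 3

**Step 1. The instances.** If $\alpha\beta\le d$, let $1/h$ be the least positive even integer with $h^\beta\le\rho/2$. Since $\rho/2\le1$, we also have $h^\beta\ge3^{-\beta}\rho/2$. If $\alpha\beta>d$, let $h=1/2$.

Split $[0,1]^d$ into cubes of side $h$ with centers $v_j$. The *core* $B_j$ is the closed cube of side $h/2$ centered at $v_j$. Let $P_X$ be uniform on the union $\mathcal X$ of the cores, so that $P_X(B_j)=h^d$. Call a core *odd* or *even* according to its position along the first axis. Choose a set $J$ indexing $\lceil h^{\alpha\beta-d}/2\rceil$ of the $h^{-d}/2$ odd cores.

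Fix a $C^\infty$ function $\varphi:\mathbb R^d\to[0,1]$ that equals $1$ on $[-\frac14,\frac14]^d$ and is supported in $(-\frac12,\frac12)^d$. For a small constant $c\le c_*$, put
$$f_1(x)=\frac12+ch^\beta\sum_{j\in J}\varphi\Big(\frac{x-v_j}h\Big),\qquad f_2=\frac12.$$
For $j\in J$, let $g^j$ be the same instance with the $j$th term deleted. On $\mathcal X$, it differs from $f$ only on $B_j$, where its two arms tie.

**Step 2. Regret lower bound.** Suppose that $h^\beta\le\tau_t$. Apply Lemma 3 with $s=h^\beta$, $g=g^j$ and $B=Z=B_j$, and sum over $j\in J$. The regret of round $t$ on $f$ is at least
$$\tfrac14\,c\,h^\beta\,|J|\,h^d\ge\tfrac18\,c\,h^{\beta(1+\alpha)}.$$
If $\alpha\beta\le d$, then $h^\beta\le\tau_T$, so this applies in every round. Thus $R_T\gtrsim T\rho^{1+\alpha}\ge\psi_T+\chi_{C,T}$. If $\alpha\beta>d$, it applies for all $t\le C$, because then $\tau_t\ge1$. Thus $R_T\gtrsim\lfloor C\rfloor\ge C/2$.

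**Step 3. Verifying the assumptions.** The following checks apply to $f$ and to every $g^j$.

*Density and smoothness.* The density is $2^d$. The bumps have disjoint supports, so derivatives of order $i\ge1$ are $O(ch^{\beta-i})$. Let $l$ be the largest integer less than $\beta$. Between $x$ and $x'$, derivatives of order $l$ change by at most
$$O(c)\,h^{\beta-l}\min\{1,\|x-x'\|/h\}\le O(c)\,\|x-x'\|^{\beta-l}.$$
Taylor's theorem gives Assumption 3(b) for small $c$, uniformly in $h$.

*Margin.* The only nonzero gap is $ch^\beta$, and it has probability at most $|J|h^d$. If $\alpha\beta\le d$, this is at most $h^{\alpha\beta}$. Otherwise it is at most $1=(2h)^{\alpha\beta}$. So Assumption 1 holds with $C_0=(2^\beta/c)^\alpha$.

*Regularity.* Each optimal region $S$ is a union of cores that includes all the even ones. Let $x\in S$ and $w\le1$. If $w\le4\sqrt d\,h$, the core of $x$ contains a cube of side $w/(16\sqrt d)$ with a corner at $x$, and this cube lies in $\mathcal B(x,w)$.

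If $w>4\sqrt d\,h$, tile $[0,1]^d$ by blocks of side $2h$. The set $S$ fills at least a fraction $4^{-d}$ of each block. The blocks meeting $\mathcal B(x,w/2)$ lie inside $\mathcal B(x,w)$ and cover at least one orthant of $\mathcal B(x,w/2)$. Hence Assumption 3(c) holds with $r_0=1$ and with $c_0$ depending only on $d$.

*Boundary growth.* If $\alpha\beta\le d$, all gaps are at most $\rho$. If $\alpha\beta>d$, distinct cores are at least $1/4$ apart, so every point of $\mathcal X$ within $\mathfrak r=1/5$ of an optimal region belongs to it. Assumption 3(d) holds in both cases. $\square$
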